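# Delayed Postdiction for Predicates and the Medvedev Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner in the limit reads the values of a computable function and must settle on a program for it. In the model of Case and Kötzing, each datum starts a countdown along a graph without computable infinite paths. Once the countdown has ended, all conjectures must postdict that datum. They obtained a strict hierarchy along the constructive ordinals, using functions with unbounded values.

We determine how much of this hierarchy is witnessed by *predicates*, that is, by $\{0,1\}$-valued functions. It survives for partial learners, stops exactly at $\omega$ for total learners, and vanishes for learners that must postdict on all inputs. For total learners, no computable linear order does better than $\omega$.

Branching graphs do better. For each nonempty $\Pi^0_1$ class $P\subseteq 2^{\mathbb N}$ without computable members we construct a set of predicates with the following property. It is learnable with delay in a computable graph $G$ iff the members of $P$ can be computably translated, one vertex per bit, into infinite paths of $G$. Consequently, for total learners of predicates whose countdowns follow computable binary trees and may pause for announced finite times, *comparison of learning power is exactly Medvedev reducibility, reversed*. The infinite trees give a dense hierarchy whose first-order theory is equivalent to true arithmetic. For learners that postdict on all inputs, its least level contains the Blums' approximations to the halting problem, and its union consists of exactly the reliably learnable sets of predicates.

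## 1 Introduction

In Ex-learning, a learner receives $g(0),g(1),\ldots$ for a computable function $g$ and conjectures a program after each value. It succeeds if its conjectures converge to a program for $g$. A *postdictively complete* learner uses only conjectures that reproduce the known data. A *postdictively consistent* learner may also use conjectures that diverge on some of these data.

Akama and Zeugmann [AZ08] allowed a constant delay before a datum has to be postdicted. Case and Kötzing [CK08] replaced the constant by a countdown in any graph without computable infinite paths. Such countdowns had been used to bound mind changes, with ordinal notations [FS93], linear orders [AFS99] and partial orders [SSV04].

Three kinds of learners appear in [CK08]: partial ones, total ones (prefix $\mathcal R$), and total ones that must postdict on every input (prefix $\mathcal T$). For computable graphs, one reducibility governs the learning power of all three kinds, and larger ordinals always give more power [CK08, Theorem 4.14, Corollaries 4.16 and 4.17].

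The separating functions in these results store programs, counts and runtimes in their values. We ask whether the results can be improved so that the separating functions are predicates.

Two facts about predicates are known; see [AZ08, ZZ08]. First, $\mathcal T$-learners with constant delay learn only sets in $\mathbf{NUM}$, the subsets of uniformly computable families. The same holds for learners that are reliable on all total functions, and this covers $\mathcal T$-learners with ordinal delay. Second, learners that are reliable only on computable functions learn more. For instance, they learn the class of approximations to the halting problem from [BB75], which Stephan and Zeugmann [SZ02] proved to lie outside $\mathbf{NUM}$. We show that countdown graphs fill the gap between these two facts with a copy of a well-studied degree structure.

Section 2 fixes notation. Section 3 treats ordinal and linear countdowns, and Corollary 3.6 shows that the three kinds of learners behave in three different ways on predicates.

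Section 4.1 contains the main construction, Theorem 4.2. It gives sets of predicates whose learnability with a computable graph is decided by the *infinite* paths of the graph, although no run on a computable function ever follows such a path. The lower bound holds even against partial, merely consistent learners. None of these sets is learnable with delay in a computable linear order.

Section 4.2 derives the characterization by Medvedev reducibility, Theorem 4.5. It also embeds the nonzero Medvedev degrees of $\Pi^0_1$ classes, reversed, into the unrestricted hierarchy of [CK08]. Section 4.3 identifies the two ends of the new hierarchy. Higuchi and Kihara [HK14] connected the two subjects in the other direction, using learners to define reducibilities between $\Pi^0_1$ classes.

All graphs in this paper are computable. Our exact comparisons have a tree on the left and an arbitrary graph on the right. For two arbitrary graphs we obtain a necessary condition and a sufficient condition, and we claim no characterization.

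## 2 Mathematical Preliminaries

We write $\varphi_e$ for the partial function computed by Turing machine $e$, and $\Phi_e$ for its runtime. Finite sequences are identified with their codes. The length of $\sigma$ is $|\sigma|$, juxtaposition is concatenation, and $g[m]$ is the prefix of $g$ of length $m$. We fix a computable $z$ such that $z(\sigma)$ is a program for $\sigma000\cdots$. The maximum of the empty set is $0$.

Throughout, $k\ge2$. The sets of finite and infinite sequences over $\{0,\ldots,k-1\}$ are $k^*$ and $k^{\mathbb N}$. A *predicate* is a computable member of $2^{\mathbb N}$.

### 2.1 Trees and Medvedev Reducibility

A *tree* is a prefix-closed subset $T$ of $k^*$, and $[T]$ is its set of infinite branches. If $T$ is computable, then $[T]$ is a $\Pi^0_1$ *class*. A computable tree without branches is finite by König's Lemma, and its height can be found by search. We call a tree *special* iff it is computable and infinite and has no computable branch.

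For $P,Q\subseteq\mathbb N^{\mathbb N}$, we write $Q\le_M P$ iff one Turing functional maps every member of $P$ to a member of $Q$. Let $\mathcal E_s$ be the resulting partial order of degrees of nonempty $\Pi^0_1$ classes in $2^{\mathbb N}$. Its least element $\mathbf 0$ consists of the classes with a computable member. Let $\mathrm{DNR}_2$ be the class of all $X\in2^{\mathbb N}$ with $X(x)\neq\varphi_x(x)$ whenever $\varphi_x(x)$ converges.

**Fact 2.1.**

(a) *$\mathcal E_s$ is a distributive lattice, and $\mathcal E_s\setminus\{\mathbf 0\}$ is a sublattice. The greatest element is the degree of $\mathrm{DNR}_2$* (Simpson; see [Hin12, Sections 3 and 4]).

(b) *$\mathcal E_s$ is dense* [CH03].

(c) *The first-order theory of $\mathcal E_s$ is computably isomorphic to true first-order arithmetic* [Sha12].

### 2.2 Countdown Graphs

A *graph* $G$ has a set of natural numbers as vertices and an edge relation $\to$. A *$G$-path* is a nonempty sequence of vertices in which each is joined to the next by an edge. We write $G^\infty$ for the set of infinite $G$-paths. Such a path $\pi$ is *computably bounded* iff $\pi\le b$ pointwise for some total computable $b$.

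A *countdown graph* is a graph with no computable infinite path. The countdown graphs with decidable vertex set and edge relation form $\mathcal G_{\rm comp}$. We use the following examples.

- A *linear* graph is the strict part $>$ of a computable total preorder on a decidable set. The graph $\omega$ is $(\mathbb N,>)$.
- A notation $u$ in a system of ordinal notations with decidable order stands for the linear graph of all notations below $u$.
- A special tree $T$ stands for the graph on $T$ with the edges $\tau\to\tau a$. Here $T^\infty\equiv_M[T]$, so $T\in\mathcal G_{\rm comp}$.

**Definition 2.2.** The graph $G+1$ is $G$ with a new vertex $*$ and an edge from $*$ to every old vertex. The *patient version* $\widehat G$ of $G$ has the vertices $(v,m)$, where $v\in G+1$ and $m\in\mathbb N$, and the edges
$$(v,m)\to(v',m')\iff v\to v'\ \text{ or }\ (v=v'\text{ and }m>m').$$

A countdown in $\widehat G$ follows $G$, but may pause before each move for a number of steps that it announces in advance. For an ordinal $\alpha$ this construction gives $\omega\cdot(\alpha+1)$. In particular, $\widehat\varnothing$ is a copy of $\omega$.

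Let $G\in\mathcal G_{\rm comp}$. Deleting $*$ and repetitions from the first components of an infinite $\widehat G$-path leaves an infinite $G$-path. Also, $v\mapsto(v,0)$ embeds $G$ into $\widehat G$. Hence
$$\widehat G\in\mathcal G_{\rm comp}\qquad\text{and}\qquad\widehat G^{\,\infty}\equiv_M G^\infty.\tag{1}$$

**Definition 2.3.** A class $P\subseteq k^{\mathbb N}$ *drives* $G$ iff there is a total computable $\kappa:k^*\to\mathbb N$ such that, for every $X\in P$,
$$\big(\kappa(X[0]),\kappa(X[1]),\kappa(X[2]),\ldots\big)\in G^\infty .$$

### 2.3 Limit Learning with Delayed Postdiction

A *learner* is a pair $(h,f)$ of partial computable functions. The value $h(\sigma)$ is its hypothesis on $\sigma$. For $n<|\sigma|$, the value $f(\sigma,n)$ is its count for datum $n$. As in [CK08, Definition 2.7], the countdown for $n$ is the *row*
$$f(\sigma[n+1],n),\ f(\sigma[n+2],n),\ \ldots,\ f(\sigma,n).$$
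We say that $n$ is *due* at $\sigma$, with respect to $f$ and $G$, iff this row is not a $G$-path. A due datum stays due on all extensions.

The learner is *complete* at $\sigma$ iff $\varphi_{h(\sigma)}(n)=\sigma(n)$ for every $n$ due at $\sigma$. It is *consistent* at $\sigma$ iff this holds for every due $n$ on which $\varphi_{h(\sigma)}$ converges.

**Definition 2.4** ([CK08])**.** A set $\mathcal S$ of total computable functions is in $\mathbf{Pcp}_G\mathbf{Ex}$ iff there is a learner such that, for each $g\in\mathcal S$, the learner is defined and complete at all prefixes of $g$ and its hypotheses converge to a program for $g$. For $\mathcal R\mathbf{Pcp}_G\mathbf{Ex}$ the learner must also be total. For $\mathcal T\mathbf{Pcp}_G\mathbf{Ex}$ it must be total and complete at every sequence. The three criteria with $\mathbf{Pcs}$ use consistency in place of completeness.

This gives six *types* $C$ of criteria. The four with prefix $\mathcal R$ or $\mathcal T$ are the *total types*. For every type,
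$$\mathcal T\mathbf{Pcp}_G\mathbf{Ex}\subseteq C_G\mathbf{Ex}\subseteq\mathbf{Pcs}_G\mathbf{Ex}.\tag{2}$$
The two $\mathcal T$-types coincide for $G\in\mathcal G_{\rm comp}$ [CK08, Theorem 4.3]. A computable homomorphism from $G$ to $G'$, applied to the counts, shows $C_G\mathbf{Ex}\subseteq C_{G'}\mathbf{Ex}$.

We append $|k$ to a criterion, or to $\mathbf{NUM}$, to restrict it to sets of functions in $k^{\mathbb N}$. A learner for such a set need only be specified on $k^*$. On any other $\sigma$ it can output the hypothesis $z(\sigma)$ and arbitrary counts.

For total $f$, computable $g$ and $G\in\mathcal G_{\rm comp}$, let
$$D_f^G(g,n)=\text{the least }m>n\text{ such that }n\text{ is due at }g[m].$$
This number exists, since otherwise the row would be a computable infinite $G$-path.

## 3 Collapse Results

We begin with two lemmas. The first adapts the runtime characterizations of [BB75] and [AZ08] to graphs and finite alphabets.

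**Lemma 3.1.** *Let $G\in\mathcal G_{\rm comp}$, and let $\mathcal S\subseteq k^{\mathbb N}$ be a set of computable functions. Then $\mathcal S\in\mathcal T\mathbf{Pcp}_G\mathbf{Ex}$ iff there are total computable $f$ and $t$, with $t$ nondecreasing, such that every $g\in\mathcal S$ has a program $e$ with*
$$\Phi_e(n)\le t\big(D^G_f(g,n)\big)\quad\text{for almost all }n.\tag{3}$$

*Proof.* "$\Rightarrow$": Let $(h,f)$ be the learner. Let $t(m)$ be the maximum of $\Phi_{h(\sigma)}(n)$ over all $\sigma\in k^*$ with $|\sigma|\le m$ and all $n$ due at $\sigma$. Completeness makes $t$ total computable. The final hypothesis on $g$ satisfies (3) for all $n$ beyond the point of convergence.

"$\Leftarrow$": Say that a pair $(e,c)$ *fits* $\sigma$ iff, for each $n$ due at $\sigma$, program $e$ on input $n$ outputs $\sigma(n)$ within $c+t(m)$ steps, where $\sigma[m]$ is the first prefix at which $n$ is due. This is decidable, and $(z(\sigma),c)$ fits $\sigma$ for large $c$. Let $h(\sigma)$ be the program in the least pair that fits $\sigma$. Then $(h,f)$ is total and complete everywhere.

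Let $g\in\mathcal S$. By (3), some pair fits all prefixes of $g$. A pair that fails on one prefix fails on all longer ones, so the choice converges to the least pair fitting all prefixes. Its program computes $g$, because every $n$ becomes due. □

The second lemma is the reason for using patient graphs. Compactness tells us in advance how long a reduction will keep us waiting.

**Lemma 3.2.** *Let $G\in\mathcal G_{\rm comp}$.*

(a) *From indices for a computable tree $U\subseteq k^*$ and a functional $\Gamma$ mapping $[U]$ into $G^\infty$, one can compute an index for a total $\kappa$ such that $\kappa(\tau[0]),\kappa(\tau[1]),\ldots,\kappa(\tau)$ is a $\widehat G$-path for every $\tau\in U$.*

(b) *A $\Pi^0_1$ class $P\subseteq k^{\mathbb N}$ drives $\widehat G$ iff $G^\infty\le_M P$.*

(c) *Suppose $U_\sigma$ and $\Gamma_\sigma$ as in* (a) *are given uniformly for all nonempty $\sigma\in k^*$. Then there is a total computable $f$ such that, for $\tau\in U_\sigma$, datum $|\sigma|-1$ is not due at $\sigma\tau$ with respect to $f$ and $\widehat G$.*

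*Proof.* Let $\Gamma(\tau)$ be the finite sequence that $\Gamma$ produces from oracle $\tau$ in $|\tau|$ steps. Fix $j\ge1$, and consider those $\tau\in U$ for which $\Gamma(\tau)$ does not begin with a $G$-path of $j$ vertices. They form a computable tree without branches. We can therefore compute $0=\ell_0<\ell_1<\cdots$ such that, for $j\ge1$, no such $\tau$ has length $\ge\ell_j$.

For $\tau\in U$ with $\ell_j\le|\tau|<\ell_{j+1}$, put
$$\kappa(\tau)=(v,\ \ell_{j+1}-|\tau|),$$
where $v=*$ if $j=0$, and $v$ is the $j$-th entry of $\Gamma(\tau)$ otherwise. Put $\kappa(\tau)=0$ outside $U$. Within each interval of lengths, $v$ is constant and the second component decreases. Between intervals, $v$ moves along an edge of $G+1$. This proves (a).

Part (b) follows from (a) and (1). For (c), let $f(\sigma\tau,|\sigma|-1)=\kappa_\sigma(\tau)$. □

**Theorem 3.3.** *Let $G,G'\in\mathcal G_{\rm comp}$, and let $C$ be a total type. If some Turing functional maps every computably bounded member of $G^\infty$ into $G'^\infty$, then*
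$$C_G\mathbf{Ex}|k\subseteq C_{\widehat{G'}}\mathbf{Ex}|k.$$
*In particular, $G'^\infty\le_M G^\infty$ implies $C_{\widehat G}\mathbf{Ex}|k\subseteq C_{\widehat{G'}}\mathbf{Ex}|k$.*

*Proof.* Let $(h,f)$ be a total learner with $G$-delay. For $\sigma\in k^*$ of length $n+1$, let
$$U_\sigma=\{\tau\in k^*\mid n\text{ is not due at }\sigma\tau\}.\tag{4}$$
For $X\in[U_\sigma]$, the row for $n$ along $\sigma X$ is an infinite $G$-path. It is bounded by the computable function that maps $j$ to the maximum of $f(\sigma\tau,n)$ over all $\tau\in k^*$ of length $j$. Applying the given functional to this row maps $[U_\sigma]$ into $G'^\infty$, uniformly in $\sigma$.

Take $f'$ from Lemma 3.2(c). On $k^*$, whatever is due for $f'$ and $\widehat{G'}$ is due for $f$ and $G$. So $(h,f')$ is complete, or consistent, wherever $(h,f)$ is. The last assertion follows by (1). □

**Theorem 3.4.** *Let $G\in\mathcal G_{\rm comp}$.*

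(a) *If no nonempty $\Pi^0_1$ class in $k^{\mathbb N}$ drives $G$, then $\mathcal T\mathbf{Pcp}_G\mathbf{Ex}|k=\mathbf{NUM}|k$.*

(b) *Suppose $G$ has no computably bounded infinite path. Then the hypothesis of* (a) *holds, and $C_G\mathbf{Ex}|k\subseteq C_\omega\mathbf{Ex}|k$ for each total type $C$. Equality holds if $G$ has arbitrarily long finite paths.*

(c) *If $G$ is well-founded or linear, then it has no computably bounded infinite path.*

*Proof of* (a). Take $f$ and $t$ from Lemma 3.1, and define $U_\sigma$ by (4). The class $[U_\sigma]$ drives $G$ through $\tau\mapsto f(\sigma\tau,n)$, so it is empty. Computing the heights of the finitely many $U_\sigma$ with $|\sigma|=n+1$ gives a computable $s$ with $D_f^G(g,n)\le s(n)$ for all computable $g\in k^{\mathbb N}$.

For each pair $(e,c)$, consider the function that equals $\varphi_e(n)$ if $\Phi_e(n)\le c+t(s(n))$, and $0$ otherwise. These functions are uniformly computable, and by (3) they include the learned set.

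Conversely, any uniformly computable family satisfies (3) with an arbitrary total $f$. Let $t(m)$ be the largest runtime of its first $m$ programs on inputs $\le m$. □ (for (a))

*Proof of* (b). A driven path is computably bounded, since $\kappa$ is total and $k^*$ has finitely many sequences of each length. The inclusion is Theorem 3.3 with $G'=\varnothing$. For the reverse inclusion, an $\omega$-path starting at $m$ has at most $m+1$ vertices. The learner can search for a $G$-path with $m+1$ vertices and follow it instead. □ (for (b))

*Proof of* (c). Only the linear case needs proof. Suppose some infinite path is bounded by a computable $b$. Let $F_j$ be the set of last vertices of the $G$-paths that have $j+1$ vertices and are bounded by $b$. This set is finite and nonempty, and it can be listed from $j$.

Choose a greatest element $v_j$ of $F_j$ computably. Some $u\in F_j$ has an edge to $v_{j+1}$, so $v_j\ge u>v_{j+1}$ in the preorder. Thus $(v_j)_j$ is a computable infinite path, a contradiction. □ (for (c))

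In particular, the order of type $\omega+\omega^{-1}$ from [CK08, Theorem 4.11] is worth exactly $\omega$ to a total learner of predicates. The next theorem shows that totality is needed for the collapse, and that $\mathcal R$-learners do not collapse below $\omega$.

**Theorem 3.5.** *For each $G\in\mathcal G_{\rm comp}$ there is a set of predicates in $\mathbf{Pcp}_{G+1}\mathbf{Ex}\setminus\mathbf{Pcs}_G\mathbf{Ex}$. If the lengths of the $G$-paths are bounded, there is one in $\mathcal R\mathbf{Pcp}_{G+1}\mathbf{Ex}\setminus\mathbf{Pcs}_G\mathbf{Ex}$.*

*Proof.* List all learners effectively as $(h_i,f_i)$. For each $i$ we build a finite or infinite chain $\sigma_0\subset\sigma_1\subset\cdots$, starting with $\sigma_0=1^i0$. A program $e_i$ for its union can be computed from $i$.

Suppose $\sigma=\sigma_r$ is defined, and let $n=|\sigma|$. For each $a\in\{0,1\}$ separately, write $c_j=f_i(\sigma a0^j,n)$. Call $\sigma a0^j$ *open* iff $c_0,\ldots,c_{j-1}$ are defined and either $j=0$ or they form a $G$-path. Let $m_a$ be the $j$, if any, such that $\sigma a0^j$ is open, $c_j$ is defined, and $\sigma a0^{j+1}$ is not open.

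Wait for $m_0$, $m_1$, $h_i(\sigma)$ and both values $h_i(\sigma a0^{m_a})$. Choose the least $a$ with $h_i(\sigma a0^{m_a})\ne h_i(\sigma)$, or $a=0$ if there is none. Put
$$\sigma_{r+1}=\sigma a0^{m_a+1}.$$
Let $\mathcal S$ consist of all total $\varphi_{e_i}$ and all functions $\rho1000\cdots$ with $\rho$ open for some $i$ and $r$.

*Claim 1:* $\mathcal S\in\mathbf{Pcp}_{G+1}\mathbf{Ex}$.

The learner outputs $z(\rho)$ while its input $\rho$ contains no $0$. On reading $1^i0$ it switches to $e_i$. At an open $\rho=\sigma_ra0^j$, it gives each datum in position $\ge|\sigma_r|$ the last entry of $(*,c_0,\ldots,c_{j-1})$ as its count. All other counts are $0$.

If the next datum is $1$, the learner outputs $z(\rho1)$ forever. If it is $0$, the learner computes $c_j$. It then either finds that $\rho0$ is open or treats $\rho0$ as $\sigma_{r+1}$. A member of $\mathcal S$ extending $\rho0$ extends either $\sigma_{r+1}$ or a longer open sequence $\sigma_ra0^{j'}$. So on $\mathcal S$ the computation halts and its conclusion is right.

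At an open sequence, no datum in position $\ge|\sigma_r|$ is due, and $e_i$ is correct on $\sigma_r$. At all other prefixes of members of $\mathcal S$, the hypothesis is correct on all data. The final hypothesis is correct for both kinds of members. □ (for Claim 1)

*Claim 2:* $\mathcal S\notin\mathbf{Pcs}_G\mathbf{Ex}$.

Suppose $(h_i,f_i)$ is a witness. Every open sequence is a prefix of a member of $\mathcal S$, so this learner is defined and consistent there. Since $G$ has no computable infinite path, $m_0$ and $m_1$ exist at every stage. Thus $\varphi_{e_i}$ is total and belongs to $\mathcal S$.

Take $\sigma=\sigma_r$ beyond the point at which $h_i$ converges on this function, and let $e$ be the final hypothesis. The construction follows a mind change whenever it finds one. Hence $h_i(\sigma a0^{m_a})=e$ for both $a$. Datum $n=|\sigma|$ is due at both sequences and $\varphi_e$ is total, so $\varphi_e(n)$ equals both $0$ and $1$. □ (for Claim 2)

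Now suppose the longest $G$-path has $\delta$ vertices, with $\delta=0$ for the empty graph. Use one fixed such path as $c_0,\ldots,c_{\delta-1}$. Call $\sigma a0^j$ open iff $j\le\delta$, and put $m_0=m_1=\delta$. Every learner with $G$-delay has $n$ due at $\sigma a0^\delta$, so Claim 2 still holds. The learner of Claim 1 now simulates nothing, so it is total. □ (for Theorem)

**Corollary 3.6.** *Let $u<v$ be notations in a system of ordinal notations with decidable order. Then the following hold, and likewise with $\mathbf{Pcs}$ in place of $\mathbf{Pcp}$.*

(a) $\mathcal T\mathbf{Pcp}_u\mathbf{Ex}|2=\mathcal T\mathbf{Pcp}_v\mathbf{Ex}|2=\mathbf{NUM}|2$.

(b) *$\mathcal R\mathbf{Pcp}_u\mathbf{Ex}|2\subsetneq\mathcal R\mathbf{Pcp}_v\mathbf{Ex}|2$ if $u$ denotes a finite ordinal. Otherwise the two are equal.*

(c) $\mathbf{Pcp}_u\mathbf{Ex}|2\subsetneq\mathbf{Pcp}_v\mathbf{Ex}|2$.

*Proof.* The graph $u+1$ embeds into the graph $v$ by $*\mapsto u$. Apply Theorems 3.4 and 3.5. □

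## 4 General Results

### 4.1 Sets with a Prescribed Need for Delay

**Lemma 4.1.** *Let $T\subseteq k^*$ be special and $G\in\mathcal G_{\rm comp}$. If $[T]$ drives $G$, then $\mathcal T\mathbf{Pcp}_T\mathbf{Ex}|k\subseteq\mathcal T\mathbf{Pcp}_G\mathbf{Ex}|k$.*

*Proof.* Let $\kappa$ witness the driving, and extend it by $0$ outside $k^*$. Given $f$ and $t$ as in Lemma 3.1 for $T$, put $f'=\kappa\circ f$.

Suppose $n$ is due at $\rho\in k^*$ for $f'$ and $G$, but not for $f$ and $T$. Then the $f$-row is a $T$-path whose image under $\kappa$ is not a $G$-path. Its last node therefore lies on no branch of $T$. We can compute the height of $T$ above that node, and this bounds the number of further steps until $n$ is due for $f$.

Taking the maximum over the finitely many such $\rho$ and $n$ with $|\rho|=m$, we get a computable $s$ with $s(m)\ge m$ and
$$D_f^T(g,n)\le s\big(D_{f'}^G(g,n)\big)$$
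for all computable $g\in k^{\mathbb N}$ and all $n$. We may take $s$ nondecreasing. Now apply Lemma 3.1 to $f'$ and $t\circ s$. □

The next theorem is our main result. A diagonal function over a finite alphabet cannot record its own runtime in a value. In our construction it gains time by following $T$: after searching for $s$ rounds, it continues with a node of $T$ of length $s$. Another graph can keep up only if it can be steered by these same symbols.

**Theorem 4.2.** *For every special tree $T\subseteq k^*$ there is a set $\mathcal S_T\subseteq k^{\mathbb N}$ of computable functions such that, for every $G\in\mathcal G_{\rm comp}$, the following are equivalent.*

(a) *$[T]$ drives $G$.*

(b) $\mathcal S_T\in\mathcal T\mathbf{Pcp}_G\mathbf{Ex}$.

(c) $\mathcal S_T\in\mathbf{Pcs}_G\mathbf{Ex}$.

*Proof.* A *block* is a sequence $a\tau\in k^*$, where $a$ is one symbol, $\tau\notin T$, and all proper prefixes of $\tau$ are in $T$. No block is a proper prefix of another. A *boundary* is a concatenation of zero or more blocks. Since $T$ has no computable branch, every computable $g\in k^{\mathbb N}$ splits uniquely into infinitely many blocks.

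Let $i$ range over codes for triples of programs, meant to compute $h$, to compute $f$, and to decide a graph. These programs may be partial. For each $i$ we build boundaries $\sigma^i_0\subset\sigma^i_1\subset\cdots$, where $\sigma^i_0$ is empty.

*Stage $r$.* Put $\sigma=\sigma^i_r$ and $n=|\sigma|$. In round $s=1,2,\ldots$, run each computation of the three programs for at most $s$ steps, and test whether this verifies one of the following.

(i) There are $a\in\{0,1\}$, a node $\tau\in T$ of length $s$, and a prefix $\tau'$ of $\tau$ such that $h(\sigma a\tau')\ne h(\sigma)$.

(ii) There are $\tau_0,\tau_1\in k^*$ of length at most $s$ such that $h(\sigma0\tau_0)=h(\sigma1\tau_1)=h(\sigma)$ and $n$ is due at both $\sigma0\tau_0$ and $\sigma1\tau_1$.

The stage ends in the first round in which a test succeeds. If (i) succeeds, take the least such pair $(a,\tau)$. Otherwise take $a=0$ and the least $\tau\in T$ of length $s$. Put
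$$\sigma^i_{r+1}=\sigma a\tau0^j,\qquad\text{where $j$ is least with }\tau0^j\notin T.$$
This $j$ exists because $\tau000\cdots$ is computable. A stage that ends in round $s$ thus appends exactly one block, and that block is longer than $s$.

Compute from $i$ a program $e_i$ for $\bigcup_r\sigma^i_r$, and let
$$\mathcal S_T=\{\varphi_{e_i}\mid\varphi_{e_i}\text{ is total}\}\ \cup\ \{\sigma000\cdots\mid\sigma\in k^*\}.$$

*Claim 1:* $\mathcal S_T\in\mathcal T\mathbf{Pcp}_T\mathbf{Ex}$.

For $\rho\in k^*$ and $n<|\rho|$, let $\sigma$ be the longest boundary that is a prefix of $\rho[n]$. Write $\rho=\sigma a\tau$, and put $f_0(\rho,n)=\tau$. The row for $n$ is a $T$-path until the block containing position $n$ ends. Hence $D^T_{f_0}(g,n)$ is the length of the shortest boundary prefix of $g$ that is longer than $n$.

From $i$ and $m$ we can compute the list of all $\sigma^i_r$ of length at most $m$. Indeed, a stage that has not ended by round $m$ cannot produce such a sequence. Let $t(m)$ be the maximum of the following finitely many numbers:

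- $\Phi_{e_i}(n)$, where $i\le m$ and $n<|\sigma^i_r|\le m$ for some $r$;
- $\Phi_{z(\sigma)}(n)$, where $\sigma\in k^*$, $|\sigma|\le m$ and $n\le m$.

All these computations halt, so $t$ is total computable and nondecreasing. If $g=\varphi_{e_i}$ is total, its boundary prefixes are exactly the $\sigma_r^i$. So the inequality in (3) holds for $e_i$ and all $n\ge i$. For $g=\sigma000\cdots$ it holds for $z(\sigma)$ and all $n\ge|\sigma|$. Lemma 3.1 gives the claim. □ (for Claim 1)

Claim 1 and Lemma 4.1 show that (a) implies (b). Clearly (b) implies (c).

Now let $(h,f)$ witness (c), and let $i$ code $h$, $f$ and $G$. Every member of $k^*$ is a prefix of a member of $\mathcal S_T$. Hence $(h,f)$ is defined and consistent on all of $k^*$.

*Claim 2:* Some stage of the construction for $i$ never ends.

Otherwise $g=\varphi_{e_i}$ belongs to $\mathcal S_T$. Consider a stage that starts at some $\sigma$ beyond the point of convergence of $h$ on $g$. It cannot end by (i), since that would put a further mind change on $g$. It cannot end by (ii) either, since $\varphi_{h(\sigma)}(n)$ converges and consistency would make it both $0$ and $1$. □ (for Claim 2)

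Let the stage that never ends start at $\sigma$, and let $n=|\sigma|$. Then
$$h(\sigma aX[j])=h(\sigma)\qquad\text{for all }a\in\{0,1\},\ X\in[T],\ j\in\mathbb N.\tag{5}$$
Otherwise (i) would succeed with $\tau=X[s]$ for large $s$.

Suppose that for each $a\in\{0,1\}$ there were $X_a\in[T]$ and $j_a$ with $n$ due at $\sigma aX_a[j_a]$. By (5), test (ii) would then succeed for large $s$. So we can fix an $a$ such that $n$ is never due along $\sigma aX$, for any $X\in[T]$. The function
$$\kappa(\tau)=f(\sigma a\tau,n)$$
is total computable on $k^*$, and it witnesses that $[T]$ drives $G$. □ (for Theorem)

By Theorem 3.4, $\mathcal S_T\notin\mathbf{Pcs}_G\mathbf{Ex}$ for every linear or well-founded $G\in\mathcal G_{\rm comp}$. So a single binary tree permits learning something that none of these graphs permits. We also obtain the converse of Theorem 3.4(a).

**Corollary 4.3.** *Let $G\in\mathcal G_{\rm comp}$. Then $\mathcal T\mathbf{Pcp}_G\mathbf{Ex}|k\ne\mathbf{NUM}|k$ iff some nonempty $\Pi^0_1$ class in $k^{\mathbb N}$ drives $G$.*

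*Proof.* One direction is Theorem 3.4(a). For the other, suppose $T$ is computable and $[T]\neq\varnothing$ drives $G$. A computable branch would give a computable infinite $G$-path, so $T$ is special. By Theorem 4.2, $\mathcal S_T\in\mathcal T\mathbf{Pcp}_G\mathbf{Ex}$. Since $[T]$ does not drive the empty graph, $\mathcal S_T\notin\mathcal T\mathbf{Pcp}_\varnothing\mathbf{Ex}|k=\mathbf{NUM}|k$. □

The size of the alphabet matters in this criterion.

**Example 4.4.** *For each $k\ge2$ there is $G\in\mathcal G_{\rm comp}$ with*
$$\mathcal T\mathbf{Pcp}_G\mathbf{Ex}|k=\mathbf{NUM}|k\quad\text{and}\quad\mathcal T\mathbf{Pcp}_G\mathbf{Ex}|(k+1)\ne\mathbf{NUM}|(k+1).$$

*Proof.* Let $G$ be an infinite computable tree in $(k+1)^*$ all of whose branches are Martin-Löf random. The complement of a level of a universal test provides one [DH10]. This tree is special, and $[G]$ drives $G$.

Suppose a nonempty class in $k^{\mathbb N}$ drives $G$ through $\kappa$, and let $c$ be the length of the node that $\kappa$ assigns to the empty sequence. Then some branch $Y$ of $G$ has, for every $j$, its prefix $Y[c+j]$ among the values of $\kappa$ on sequences of length $j$. The values that have length $c+j$ generate a uniformly computable clopen set of measure at most $(k/(k+1))^j$. So $Y$ is not random, a contradiction. Now apply Corollary 4.3 to both alphabets. □

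### 4.2 Dependencies on the Infinite Paths

The following is the counterpart, for trees and finite alphabets, of [CK08, Theorem 4.14].

**Theorem 4.5.** *Let $T\subseteq k^*$ be special, let $G\in\mathcal G_{\rm comp}$, and let $C$ be a total type. Then*
$$\mathcal T\mathbf{Pcp}_T\mathbf{Ex}|k\subseteq\mathcal T\mathbf{Pcp}_G\mathbf{Ex}|k\iff[T]\text{ drives }G,\tag{6}$$
$$C_{\widehat T}\mathbf{Ex}|k\subseteq C_{\widehat G}\mathbf{Ex}|k\iff G^\infty\le_M[T].\tag{7}$$

*Proof.* "$\Leftarrow$": Use Lemma 4.1 for (6), and Theorem 3.3 for (7).

"$\Rightarrow$": The class $[T]$ drives both $T$ and $\widehat T$. By Theorem 4.2 and (2), $\mathcal S_T$ belongs to the left-hand criterion in each line. The assumed inclusion and (2) put it into $\mathbf{Pcs}_G\mathbf{Ex}$ or $\mathbf{Pcs}_{\widehat G}\mathbf{Ex}$, respectively. So $[T]$ drives $G$ or $\widehat G$, respectively. For (7), conclude with Lemma 3.2(b). □

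For arbitrary $G,G'\in\mathcal G_{\rm comp}$, the same argument gives a necessary condition for $C_{\widehat G}\mathbf{Ex}|2\subseteq C_{\widehat{G'}}\mathbf{Ex}|2$: every $\Pi^0_1$ class in $2^{\mathbb N}$ that is Medvedev above $G^\infty$ must be above $G'^\infty$. Theorem 3.3 gives a sufficient condition.

**Corollary 4.6.** *Let $C$ be a total type. Order the criteria $C_{\widehat T}\mathbf{Ex}|2$, for special $T\subseteq2^*$, by inclusion. This partial order is anti-isomorphic to $\mathcal E_s\setminus\{\mathbf 0\}$. It is a dense distributive lattice with a least element and no greatest element. Its first-order theory is many-one equivalent to true arithmetic.*

*Proof.* The nonzero degrees are exactly the degrees of the classes $[T]$ with $T$ special, so (7) gives the anti-isomorphism. The rest follows from Fact 2.1. For the theory, note that reversing the order and adjoining or deleting an extreme element are first-order interpretations. □

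Iterating patience carries this structure into the hierarchy of [CK08], for all six types and with no restriction on the values. Put $G^{(0)}=G$ and $G^{(c+1)}=\widehat{G^{(c)}}$, and let $G^\sharp$ be the disjoint union of all $G^{(c)}$. An infinite $G^\sharp$-path stays in one summand, and its first vertex tells us which. Hence, for $G\in\mathcal G_{\rm comp}$, iterating (1) gives $G^\sharp\in\mathcal G_{\rm comp}$ and $(G^\sharp)^\infty\equiv_M G^\infty$.

**Corollary 4.7.** *Let $T,U\subseteq2^*$ be special, and let $C$ be any of the six types. Then*
$$[U]\le_M[T]\iff C_{T^\sharp}\mathbf{Ex}\subseteq C_{U^\sharp}\mathbf{Ex}\iff C_{T^\sharp}\mathbf{Ex}|2\subseteq C_{U^\sharp}\mathbf{Ex}|2 .$$

*Proof.* If $[U]\le_M[T]$, then Lemma 3.2(a) gives a computable homomorphism from $T$ to $\widehat U$. Any homomorphism $\theta$ lifts to the patient versions by $(v,m)\mapsto(\theta(v),m)$, where $\theta(*)=*$. So there are homomorphisms from $T^{(c)}$ to $U^{(c+1)}$, computable uniformly in $c$. Together they map $T^\sharp$ to $U^\sharp$, which gives the first inclusion. The first inclusion implies the second.

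Assume the second inclusion. Since $[T]$ drives $T^\sharp$, Theorem 4.2 and (2) give $\mathcal S_T\in\mathbf{Pcs}_{U^\sharp}\mathbf{Ex}$. Thus $[T]$ drives $U^\sharp$, and $[U]\le_M[T]$. □

### 4.3 The Two Ends of the Hierarchy

Let $K=\{x\mid\varphi_x(x)\text{ converges}\}$. Let $p$ be computable such that $\varphi_{p(i)}(x)$ converges iff $\Phi_i(x)$ does, with value $1$ if $\Phi_x(x)\le\Phi_i(x)$ and value $0$ otherwise. The class of Blum and Blum [BB75] is
$$\mathcal B=\{\varphi_{p(i)}\mid\Phi_i\text{ is total and nondecreasing}\}.$$
Stephan and Zeugmann [SZ02] proved $\mathcal B\notin\mathbf{NUM}$.

Fix a special tree $T_0\subseteq2^*$ with $[T_0]=\mathrm{DNR}_2$. We show that $\widehat{T_0}$ is the weakest patient graph that helps $\mathcal T$-learners of predicates at all, and that $\mathcal B$ tests for such help.

**Theorem 4.8.** *For $G\in\mathcal G_{\rm comp}$, the following are equivalent.*

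(a) *$G$ has a computably bounded infinite path.*

(b) $\mathcal T\mathbf{Pcp}_{\widehat G}\mathbf{Ex}|2\ne\mathbf{NUM}|2$.

(c) $\mathcal T\mathbf{Pcp}_{\widehat{T_0}}\mathbf{Ex}|2\subseteq\mathcal T\mathbf{Pcp}_{\widehat G}\mathbf{Ex}|2$.

(d) $\mathcal B\in\mathcal T\mathbf{Pcp}_{\widehat G}\mathbf{Ex}$.

*Proof.* Statement (b) follows from (c) by Corollary 4.3, and from (d) by [SZ02].

Assume (b). By Theorem 3.4, $\widehat G$ has a computably bounded infinite path. Suppose we have bounded the time at which its first component changes for the $j$-th time. Then we can bound the vertex reached and the pause announced, and hence the time of the next change. By induction, the underlying $G$-path is computably bounded. This gives (a).

Assume (a), with bound $b$. Coding vertices in unary turns the infinite $G$-paths bounded by $b$ into a nonempty $\Pi^0_1$ class in $2^{\mathbb N}$. Fact 2.1(a) yields
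$$G^\infty\le_M\mathrm{DNR}_2.\tag{8}$$
So (c) follows from (7). It remains to prove (d).

By the s-m-n theorem and padding, there is a computable $q$ with $q(n,x)\ge n$ such that $q(n,x)\in K$ iff $\varphi_x(x)=1$. Let $\sigma\in2^*$ have length $n+1$. Put $\tau\in2^*$ into $U_\sigma$ unless there are $x\le|\tau|$ and $a\in\{0,1\}$ with
$$\varphi_x(x)=a\text{ within }|\tau|\text{ steps},\quad q(n,x)<|\sigma\tau|,\quad(\sigma\tau)(q(n,x))\ne a.\tag{9}$$
The $U_\sigma$ are uniformly computable trees. For $Y\in[U_\sigma]$, the function $x\mapsto1-(\sigma Y)(q(n,x))$ belongs to $\mathrm{DNR}_2$. By (8), Lemma 3.2(c) applies and gives a total $f$.

Let $g=\varphi_{p(i)}$ with $\Phi_i$ total and nondecreasing, and let $m=D_f^{\widehat G}(g,n)$. Then (9) holds with $\sigma\tau=g[m]$, for some $x\le m$ and some $a$. Write $y=q(n,x)$. If $a=0$, then $y\notin K$ and $g(y)=0$, contrary to (9). So $a=1$, $y\in K$ and $g(y)=0$. Therefore
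$$\Phi_i(n)\le\Phi_i(y)<\Phi_y(y)\le u(m),$$
where $u(m)$ is the maximum of $\Phi_{q(n',x')}(q(n',x'))$ over all $n',x'\le m$ such that $\varphi_{x'}(x')=1$ within $m$ steps. The function $u$ is total computable and nondecreasing. So is
$$t(m)=\max\{\Phi_{p(i')}(n')\mid i',n'\le m\text{ and }\Phi_{i'}(n')\le u(m)\}.$$
The inequality in (3) now holds for the program $p(i)$ and all $n\ge i$. Lemma 3.1 gives (d). □

A total computable $h$ is *reliable* iff, whenever it converges on a computable function, its limit is a program for that function [BB75, Min76]. The last theorem shows that the binary trees exhaust reliable learning of predicates, and that no single computable graph does. Both parts use the standard device of grafting trees onto the dead ends of a special tree.

**Theorem 4.9.**

(a) *A set of predicates is reliably learnable iff it belongs to $\mathcal T\mathbf{Pcp}_{\widehat T}\mathbf{Ex}$ for some special $T\subseteq2^*$.*

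(b) *For every $G\in\mathcal G_{\rm comp}$, some reliably learnable set of predicates is not in $\mathbf{Pcs}_G\mathbf{Ex}$.*

Let $\lambda_0,\lambda_1,\ldots$ list computably, without repetition, the minimal binary sequences outside $T_0$. They are pairwise incomparable. Their lengths are unbounded, because each node of $T_0$ leaves $T_0$ when extended by enough zeros.

*Proof of* (a). "$\Leftarrow$": As noted in [CK08], a learner that is complete everywhere is reliable, because on a computable function every datum becomes due.

"$\Rightarrow$": Let $h$ learn $\mathcal S$ reliably. For $\sigma\in2^*$ of length $n+1$, let $U_\sigma$ consist of all $\tau\in2^*$ such that

- $h(\sigma\tau')=h(\sigma)$ for every prefix $\tau'$ of $\tau$, and
- $\varphi_{h(\sigma)}(n)$ does not halt within $|\tau|$ steps.

If $Y$ were a computable branch of $U_\sigma$, then $h$ would converge on $\sigma Y$ to a program that is not total. So no $U_\sigma$ has a computable branch.

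List the nonempty binary sequences as $\sigma_0,\sigma_1,\ldots$, and let
$$T=T_0\cup\{\lambda_j\tau\mid j\in\mathbb N,\ \tau\in U_{\sigma_j}\}.$$
This tree is special, and $Y\mapsto\lambda_jY$ maps $[U_{\sigma_j}]$ into $[T]$, uniformly in $j$. Take $f$ from Lemma 3.2(c) for the graph $T$.

Let $g\in\mathcal S$ have final hypothesis $e$, and let $n$ lie beyond the point of convergence. Put $m=D_f^{\widehat T}(g,n)$, and write $g[m]=\sigma\tau$ with $|\sigma|=n+1$. Then $\tau\notin U_\sigma$. No mind change has occurred since $\sigma$, so $\Phi_e(n)\le|\tau|\le m$. Lemma 3.1 applies with $t(m)=m$. □ (for (a))

*Proof of* (b). By Theorem 4.2 and part (a), it suffices to find a special $T\subseteq2^*$ such that $[T]$ does not drive $G$.

Each finite binary sequence has a unique form $\lambda_{j_1}\cdots\lambda_{j_r}\tau$ with $r\ge0$ and $\tau\in T_0$. Put it into $T$ iff the following holds for every $l$ with $2\le l\le r$: the program $j_1$ halts within $|\lambda_{j_l}|$ steps on each prefix of $\lambda_{j_1}\cdots\lambda_{j_{l-1}}$, and its outputs on these prefixes, in order, form a $G$-path. Then $T$ is a computable tree containing $T_0$.

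A computable branch of $T$ would split into infinitely many $\lambda_j$, since $T_0$ has no computable branch. Along it, $\varphi_{j_1}$ would produce a computable infinite $G$-path. Hence $T$ is special.

Suppose $[T]$ drives $G$ through $\kappa=\varphi_i$. We have $\lambda_i\in T$. Let $\rho=\lambda_i\lambda_{j_2}\cdots\lambda_{j_r}$ belong to $T$. Then $\rho Y\in[T]$ for every $Y\in[T_0]$, so the values of $\kappa$ on the prefixes of $\rho$ form a $G$-path. Thus $\rho\lambda_j\in T$ for every sufficiently long $\lambda_j$, and we can find such a $j$ by search. Repeating this step computes a branch of $T$, a contradiction. □ (for (b))
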